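# How much can a fixed set of solutions guarantee? Sharp differential approximation bounds for $k$-CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Culus and Toulouse derived differential approximation guarantees for $\mathsf{k\,CSP\text{-}q}$ from sets of solutions chosen independently of the instance: rows of orthogonal arrays, solutions with few distinct symbols, and Hamming balls. We study how far such guarantees can be improved, for fixed $k,q\ge2$ and $n$ variables.

Let $s=\lfloor k/2\rfloor$. If $N/n\to\infty$ and $\ln N=o(n)$, we prove that no set of $N$ solutions guarantees a differential ratio greater than
$$(1+o(1))\,\frac{4}{q^{k-2s}}\left(\frac{\ln(N/n)}{2(q-1)n}\right)^{s}.$$
For 2-CSPs and Boolean 3-CSPs, there exist sets that attain this bound, leading constant included, throughout that range. For all $k$ and $q$, the bound is attained when $N$ is superpolynomial, and up to a constant factor when $N\ge n^{k+\eta}$ for a fixed $\eta>0$.

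We then answer questions that Culus and Toulouse left open. For every $2\le p<q$, even when $p<k$, the alphabet can be reduced to $p$ symbols with expansion factor $2/(1+T_k(2q/p-1))$, where $T_k$ is the Chebyshev polynomial. No subexponential family of instance-independent alphabet restrictions does asymptotically better. The union of the uniform shifts of a Hamming ball of radius $d$, where $k\le d\le n$, guarantees $\Theta((d/n)^{2s})$. The known bound $\Omega(1/n^k)$ for radius $k$ can therefore be improved in order exactly when $k$ is odd.

## 1 Introduction

An instance of $\mathsf{k\,CSP\text{-}q}$ has $n$ variables with values in $\Sigma_q=\{0,\dots,q-1\}$. The goal is to maximize
$$f(x)=\sum_i P_i(x_{J_i}),$$
where each $P_i$ is a real-valued function of at most $k$ variables. Each $P_i$ is a constant plus a nonnegative combination of predicates, so our results apply equally to positively weighted predicates.

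These objective functions form a vector space $\mathcal F_k$ of dimension $\sum_{i\le k}\binom ni(q-1)^i$. The product of a member of $\mathcal F_i$ and a member of $\mathcal F_j$ lies in $\mathcal F_{i+j}$.

### 1.1 Approximation measure

When $f$ is not constant, the *differential ratio* of a solution $x$ is
$$\frac{f(x)-\min f}{\max f-\min f}.$$
The *guarantee* $\lambda(S)$ of a nonempty set $S\subseteq\Sigma_q^n$ is the infimum, over all instances, of the differential ratio of a best solution in $S$. Adding a constant to $f$ does not change any ratio, so
$$\lambda(S)=\inf\left\{\frac{\max_S f}{\max f}\ :\ f\in\mathcal F_k,\ f\ge0,\ f\not\equiv0\right\}.\tag{1}$$
Our main object is the best guarantee available from $N$ solutions:
$$\Lambda(N)=\max_{|S|\le N}\lambda(S).$$

### 1.2 Guarantees from combinatorial designs

Culus and Toulouse [1] use designs to bound the guarantee of three kinds of sets.

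- **Rows of an orthogonal array.** For $q=2$, they obtain $O(n^{\lfloor k/2\rfloor})$ solutions with guarantee $\Omega(n^{-\lfloor k/2\rfloor})$.
- **Solutions with at most $p$ distinct symbols**, where $k\le p\le q$. The guarantee is at least a design parameter $\gamma(q,p,k)$. This yields a reduction to $\mathsf{k\,CSP\text{-}p}$.
- **A Hamming ball $B^d$ of radius $d\ge k$, and the union $\tilde B^d$ of its uniform shifts.** The ball guarantees at least a design parameter $\delta(n,d,k)$. Their explicit bounds for both sets are $\Omega(n^{-k})$.

They ask how close $\gamma(q,p,k)$ is to the true guarantee, whether a reduction with constant expansion exists when $p<k$, and whether the bound for $\tilde B^k$ can be improved when $k\ge3$. We answer these questions, and we bound what any other choice of solutions could achieve.

### 1.3 Outline

- In Section 2, we prove an upper bound on $\Lambda(N)$ (Theorem 2.3) and show when it is attained (Theorem 2.6 and Corollary 2.7).
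- In Section 3, we show that $\gamma$ and $\delta$ are exact guarantees. We then find the asymptotically best instance-independent way of restricting the alphabet (Theorem 3.2).
- In Section 4, we determine the order of the guarantee for shifted balls (Theorem 4.3) and for their local optima (Theorem 4.4).

### 1.4 Conventions and notations

The integers $k,q\ge2$ are fixed, and implied constants may depend on them. We write $s=\lfloor k/2\rfloor$ and
$$G(L)=\frac{4}{q^{k-2s}}\left(\frac{L}{2(q-1)n}\right)^{s}.$$

***Solutions.*** The *agreement* $a(x,z)$ is the fraction of coordinates on which $x$ and $z$ coincide. For $c\in\Sigma_q$, let $\mathbf c=(c,\dots,c)$. The ball $B^d(x)$ consists of the solutions that differ from $x$ in at most $d$ coordinates. We set $\tilde B^d(x)=\bigcup_c B^d(x+\mathbf c)$, with addition modulo $q$.

***Product distributions.*** We identify a product distribution $\pi$ on $\Sigma_q^n$ with the $n\times q$ array of its marginals, and a solution with its point mass. Affine combinations are taken on these arrays. The uniform distribution is denoted by $u$.

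For $f\in\mathcal F_k$, we set $F(\pi)=\mathbb E_\pi f$. This is a polynomial of degree at most $k$ on the arrays whose rows sum to 1, and it is affine in each row.

For a solution $z$ and $\theta\in[0,1]$, we define the product distribution $\mu_{z,\theta}$ as follows. Coordinate $j$ equals $z_j$ with probability $\theta$, and is otherwise uniform over the other symbols.

***Chebyshev polynomials.*** Suppose $Q$ has degree at most $k$ and $|Q|\le1$ on $[-1,1]$. We use three classical facts [3]:

- $|Q(X)|\le T_k(X)$ for all $X\ge1$;
- the coefficient of $X^k$ in $Q$ is at most $2^{k-1}$, the leading coefficient of $T_k$;
- $|Q'|\le k^2$ on $[-1,1]$.

### 1.5 Obtained approximation bounds

| Solutions considered | Known from [1] | This paper |
|---|---|---|
| Best set of size $N$, with $\ln n\ll\ln N\ll n$ | $\Omega(n^{-s})$ for $q=2$ | $\sim G(\ln N)$ |
| Best set of size $N$, with $N\gg n$ and $\ln N\ll n$, for $k=2$ or $(k,q)=(3,2)$ | $\Omega(1/n)$ for $q=2$ | $\sim G(\ln(N/n))$ |
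| At most $p$ distinct symbols, $k\le p\le q\le n$ | $\ge\gamma(q,p,k)$ | $=\gamma(q,p,k)$ |
| Best subexponential family of restrictions to $p$ symbols, $2\le p<q$ | $\ge\gamma(q,p,k)$ if $p\ge k$ | $\to 2/(1+T_k(2q/p-1))$ |
| $B^d$, $k\le d\le n$ | $\ge\delta(n,d,k)$ | $=\delta(n,d,k)$ |
| $\tilde B^d$, $k\le d\le n$ | $\Omega(n^{-k})$ | $\Theta((d/n)^{2s})$ |

## 2 Arbitrary sets of $N$ solutions

### 2.1 Previous related works and preliminary remarks

If $N<\dim\mathcal F_s$, then some nonzero $g\in\mathcal F_s$ vanishes on any given $N$ solutions. The instance $g^2$ shows that $\Lambda(N)=0$. This is the argument behind Rao's bound for orthogonal arrays [4].

The scale $\sqrt{\ln n/n}$ is familiar from work on approximating diameters of convex bodies [5]. It also appears in the sampling algorithms for polynomial optimization of Khot and Naor [6] and of He, Jiang, Li and Zhang [7]. For linear forms, the replacement of $\ln N$ by $\ln(N/n)$, up to a constant factor, goes back to Spencer [8], Gluskin [9], and Carl and Pajor [10].

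Here one set must serve all instances at once, and values are measured from the worst solution. The second requirement is responsible for the exponent $\lfloor k/2\rfloor$ and for the factor $1/q$ at odd arities. We pass to univariate polynomials by symmetrization, in the manner of Minsky and Papert [11] and of Linial and Nisan [12].

### 2.2 Connection to univariate polynomials

For $0\le\alpha<\beta\le1$, define
$$\psi_k(\alpha,\beta)=\min\Big\{\max_{[\alpha,\beta]}P\ :\ \deg P\le k,\ P\ge0\text{ on }[0,1],\ P(1)=1\Big\}.$$
The maximum norm on $[\alpha,\beta]$ is a norm on a finite-dimensional space, and it varies continuously with the interval. Hence the minimum exists and $\psi_k$ is continuous.

**Lemma 2.1.** *Let $z$ be a solution.*

1. *If $a(x,z)\in[\alpha,\beta]$ for all $x\in S$, then $\lambda(S)\le\psi_k(\alpha,\beta)$.*
2.  *If $f\in\mathcal F_k$ is nonnegative, then $F(\mu_{z,\theta})\ge\psi_k(\alpha,\beta)f(z)$ for some $\theta\in[\alpha,\beta]$.*

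*Proof.* For the first claim, apply (1) to $P(a(x,z))$, where $P$ is an extremal polynomial. For the second, note that $\theta\mapsto F(\mu_{z,\theta})$ is a polynomial of degree at most $k$. It is nonnegative on $[0,1]$ and equals $f(z)$ at $1$. ∎

**Lemma 2.2.** *If $k$ is even or $\alpha=0$, then*
$$\psi_k(\alpha,\beta)=\frac{2}{1+T_k\!\left(\frac{2-\alpha-\beta}{\beta-\alpha}\right)}.\tag{2}$$
*For every $k$, as $\varepsilon\to0$,*
$$\psi_k\!\left(\tfrac1q-\varepsilon,\tfrac1q+\varepsilon\right)\sim\frac4{q^{k-2s}}\left(\frac{q\varepsilon}{2(q-1)}\right)^{2s}.\tag{3}$$

*Proof.* Let $P$ be admissible, with maximum $M$ on the interval. Then $|2P/M-1|\le1$ there, so $2/M-1\le T_k\big(\frac{2-\alpha-\beta}{\beta-\alpha}\big)$. Equality holds for a multiple of $1+T_k\big(\frac{2\theta-\alpha-\beta}{\beta-\alpha}\big)$. This polynomial is nonnegative on $[0,1]$ when $k$ is even or $\alpha=0$. We obtain (2), and (3) for even $k$.

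Let $k=2s+1$. Multiplying the extremal polynomial of degree $2s$ by $\theta$ gives the upper bound in (3).

For the lower bound, write $P(\theta)=\sum_i c_i(\theta-1/q)^i$. Equivalence of norms gives $c_i=O(M\varepsilon^{-i})$. The even part of $P$ about $1/q$ has degree at most $2s$ and takes values in $[0,M]$ on the interval. Therefore
$$c_{2s}\le\frac M4\left(\frac2\varepsilon\right)^{2s}.$$
The inequality $P(0)\ge0$ gives $c_{2s+1}\le q\,c_{2s}+O(M\varepsilon^{1-2s})$. Consequently,
$$1=P(1)\le q\,c_{2s}\,(1-1/q)^{2s}+O(M\varepsilon^{1-2s}).$$
Substituting the bound on $c_{2s}$ completes the proof. ∎

The relative entropy of $\mu_{z,\theta}$ with respect to $u$ is $nH(\theta)$, where
$$H(\theta)=\theta\ln(q\theta)+(1-\theta)\ln\frac{q(1-\theta)}{q-1}.$$
Put $\varepsilon(L)=\sqrt{2(q-1)L/(q^2n)}$. For $0<L=o(n)$, Taylor's formula and (3) give
$$nH\big(\tfrac1q\pm\varepsilon(L)\big)\sim L,\qquad \psi_k\big(\tfrac1q-\varepsilon(L),\tfrac1q+\varepsilon(L)\big)\sim G(L).\tag{4}$$

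### 2.3 An upper bound for every set

Lemma 2.1 with a random $z$ would give the bound $(1+o(1))G(\ln N)$. To reach $\ln(N/n)$ without losing the constant, we replace the agreement by a linear function adapted to $S$. We find this function by Maurey's empirical method [13]. Bellec [14] uses that method in a similar way for Gaussian widths.

**Theorem 2.3.** *If $N/n\to\infty$ and $\ln N=o(n)$, then*
$$\Lambda(N)\le(1+o(1))\,G(\ln(N/n)).$$

*Proof.* Let $|S|\le N$ and $L=\ln(N/n)$. Fix $\eta\in(0,1)$, and define $t>0$ by
$$t^2=\frac{2(1+\eta)L}{(q-1)n}.$$
Note that $t\to0$. For a solution $x$, let $e(x)$ be the $n\times q$ array with entries $\mathbf 1[x_j=c]-1/q$. Then $\|e(x)\|^2=n(1-1/q)$.

*Step 1. For large $n$, at least half of the solutions $z$ satisfy $t\,e(z)\notin\operatorname{conv}(\pm e(S))$.*

Let $Z$ be a uniform solution. For an array $h$ whose rows $h_j$ each sum to zero, we have
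$$\Phi(h):=\ln\mathbb E\exp\langle h,e(Z)\rangle=\sum_j\ln\Big(\frac1q\sum_c\exp h_{j,c}\Big)\le\frac{\|h\|^2}{2q}+O\Big(\sum_j\|h_j\|^3\Big).\tag{5}$$
For rows of norm at most 1, this is Taylor's formula. Any other row contributes at most $\|h_j\|\le\|h_j\|^3$.

Fix a small $\zeta>0$. Put $r=\lceil\zeta/t^2\rceil$ and $\omega=rt^2$. Then $r=\Theta(n/L)$, and $\zeta\le\omega\le2\zeta$ for large $n$.

Let $\mathcal H$ be the set of arrays $qt(y_1+\dots+y_r)$ with $y_i\in\pm e(S)$. Counting multisets gives $|\mathcal H|\le\binom{2N+r}{r}\le(9N/r)^r$. Since $L\to\infty$,
$$\ln(2|\mathcal H|)\le r\big(L+\ln L+O_\zeta(1)\big)=(1+o(1))\,rL.\tag{6}$$
By Markov's inequality and a union bound, at least half of the solutions $z$ satisfy
$$\langle h,e(z)\rangle\le\Phi(h)+\ln(2|\mathcal H|)\qquad\text{for all }h\in\mathcal H.\tag{7}$$

Take such a $z$, and suppose that $t\,e(z)$ is the mean of a random element $y$ of $\pm e(S)$. Form $h\in\mathcal H$ from $r$ independent copies of $y$. Then
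$$\mathbb E\langle h,e(z)\rangle=(q-1)n\omega,\qquad \mathbb E\|h\|^2\le q(q-1)n\omega(1+\omega).$$
Each row of $y$ has norm at most 1, and its mean has norm at most $t$. The fourth-moment bound for sums of bounded independent variables thus gives
$$\mathbb E\|h_j\|^3=O\big(t^3(r^{3/2}+r^3t^3)\big)=O(\omega^{3/2}).$$
Taking expectations in (7) and using (5), we get
$$\ln(2|\mathcal H|)\ge\frac{(q-1)n\omega}{2}\big(1-O(\sqrt\zeta)\big)=(1+\eta)\big(1-O(\sqrt\zeta)\big)\,rL.$$
This contradicts (6) when $\zeta$ is small enough in terms of $\eta$.

*Step 2. Construction of the instance.*

By Hoeffding's inequality, all but a fraction $N\exp(-2\eta^2n)=o(1)$ of the solutions $z$ satisfy $a(x,z)\le1/q+\eta$ for every $x\in S$. Choose $z$ with this property and that of Step 1.

Separating $t\,e(z)$ from the symmetric set $\operatorname{conv}(\pm e(S))$ gives a function $\ell(x)=\langle w,e(x)\rangle$ with $\ell(z)=1$ and $|\ell|\le t$ on $S$. Define
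$$f(x)=a(x,z)^{k-2s}\,\big(1+T_{2s}(\ell(x)/t)\big).$$
This is a nonnegative member of $\mathcal F_k$. By (1),
$$\lambda(S)\le\frac{2\,(1/q+\eta)^{k-2s}}{1+T_{2s}(1/t)}\sim(1+q\eta)^{k-2s}(1+\eta)^s\,G(L).$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### 2.4 Sets that approach the bound

We use two published results.

***Anticoncentration*** [15, Chapter 10]. Suppose every symbol has probability at least $\theta_0>0$ in each coordinate of a product distribution. Then every $f\in\mathcal F_k$ satisfies $\Pr[f\ge\mathbb Ef]\ge c$, where $c>0$ depends only on $k$ and $\theta_0$.

***The net theorem*** [16, 17]. Consider a family of subsets of a finite probability space, with VC dimension at most $D$. For $\kappa\in(0,1]$, some set of $O((D/\kappa)\ln(2/\kappa))$ points meets every member of measure at least $\kappa$. The family of sets $\{g\ge0\}$, where $g$ ranges over a $D$-dimensional space of functions, has VC dimension at most $D$.

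**Proposition 2.4.** *Fix $\theta_0>0$. Let $\theta_0\le\alpha<\beta\le1-\theta_0$ and $h=n\max_{[\alpha,\beta]}H$. There is a set $S$ such that*
$$|S|\le Cn^k\exp(h+C\sqrt h)\qquad\text{and}\qquad\lambda(S)\ge\psi_k(\alpha,\beta),$$
*where $C$ depends only on $k$, $q$ and $\theta_0$.*

*Proof.* Let $f\in\mathcal F_k$ be nonnegative, with maximizer $z$, and put
$$A_f=\{x: f(x)\ge\psi_k(\alpha,\beta)f(z)\}.$$
By Lemma 2.1 and anticoncentration, some $\mu=\mu_{z,\theta}$ with $\theta\in[\alpha,\beta]$ satisfies $\mu(A_f)\ge c$, for a constant $c>0$.

Under $\mu$, the variable $\ln(\mu(x)/u(x))$ has mean $nH(\theta)$. Its variance is
$$n\theta(1-\theta)\ln^2\frac{(q-1)\theta}{1-\theta}=O\big(n(\theta-1/q)^2\big)=O(nH(\theta)).\tag{8}$$
By Chebyshev's inequality, it is at most $h+O(\sqrt h)$ with probability at least $1-c/2$. Hence
$$u(A_f)\ge\frac c2\exp\big(-h-O(\sqrt h)\big).$$
Each $A_f$ has the form $\{g\ge0\}$ with $g\in\mathcal F_k$. The net theorem, with $D=O(n^k)$, provides a set of the stated size that meets every $A_f$. ∎

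### 2.5 A refined analysis for 2-CSPs

The factor $n^k$ in Proposition 2.4 is the dimension of $\mathcal F_k$. For $k=2$, nonnegativity of the objective lets us replace it by $n$.

Write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values. The next lemma uses Krivine's sine transformation (see [18]). Related estimates occur in work on large cuts [19].

**Lemma 2.5.** *Let $B$ be a symmetric matrix with zero diagonal. If $\tau^{\mathsf T}B\tau\ge-b$ for every sign vector $\tau$, then $\|B\|_*\le2\pi b$.*

*Proof.* Choose a symmetric $W$ with $\|W\|_{\rm op}\le1$ and $\langle B,W\rangle=-\|B\|_*$. Set its diagonal to zero. The inner product is unchanged, the entries lie in $[-1,1]$, and now $\|W\|_{\rm op}\le2$.

The operator norm is submultiplicative under entrywise products. So the matrix with entries $\sin(W_{ij}/4)$ has operator norm at most $\sinh(1/2)<1$. Adding the identity to it gives a correlation matrix.

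Let $\tau$ be the vector of signs of a centered Gaussian vector with these correlations. For $i\ne j$,
$$\mathbb E\,\tau_i\tau_j=\frac2\pi\arcsin\big(\sin(W_{ij}/4)\big)=\frac{W_{ij}}{2\pi}.$$
Therefore $-b\le\mathbb E\,\tau^{\mathsf T}B\tau=-\|B\|_*/(2\pi)$. ∎

We also need a standard covariance estimate [20, Theorem 5.39 and Remark 5.40]. Let $Y\in\mathbb R^D$ be a random vector whose projections on unit vectors have subgaussian norm $O(1)$, and let $D\le b\le m$. With probability at least $1-2\exp(-\Omega(b))$, independent copies $Y_1,\dots,Y_m$ satisfy
$$\Big\|\frac1m\sum_iY_iY_i^{\mathsf T}-\mathbb E\,YY^{\mathsf T}\Big\|_{\rm op}=O\big(\sqrt{b/m}\big).\tag{9}$$

**Theorem 2.6.** *Let $k=2$ or $(k,q)=(3,2)$. If $N/n\to\infty$ and $\ln N=o(n)$, then $\Lambda(N)\sim G(\ln(N/n))$. In particular, for $k=2$,*
$$\Lambda(N)\sim\frac{2\ln(N/n)}{(q-1)n}.$$

*Proof.* By Theorem 2.3, only the lower bound remains. First let $k=2$. Put $L=\ln(N/n)$, fix $\eta\in(0,1)$, and let $\varepsilon=\varepsilon((1-\eta)L)$.

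Let $S$ consist of $N$ independent uniform solutions. We claim that the following holds with probability $1-o(1)$, simultaneously for all $2q^n$ distributions $\mu=\mu_{z,1/q\pm\varepsilon}$ and all nonnegative $f\in\mathcal F_2$:
$$\max_Sf\ge(1-o(1))\,F(\mu).\tag{10}$$
It suffices to prove this for one fixed $\mu$, with failure probability $o(q^{-n})$ uniformly in $\mu$. For large $n$, all entries of the array $\mu$ are at least $1/(2q)$.

*Step 1. Each $f$ is represented by a matrix with small $\|\cdot\|_*$.*

Let $\Pi$ subtract from each row of an array its mean. If $\sigma\in\{\pm1\}^{n\times q}$, then $\mu+\Pi\sigma/(4q)$ is a product distribution. Since $F$ is quadratic and affine in each row, there is a polynomial identity
$$F\big(\mu+\Pi\sigma/(4q)\big)=F(\mu)+(1,\sigma)^{\mathsf T}B\,(1,\sigma),$$
where $B$ is symmetric with zero diagonal.

The left side is nonnegative on sign vectors. Quadratic forms are even, so $\tau^{\mathsf T}B\tau\ge-F(\mu)$ for every sign vector $\tau$. Lemma 2.5 gives
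$$\|B\|_*\le2\pi F(\mu).\tag{11}$$
Viewing a solution $x$ as an array, set $Y(x)=(1,\,4q(x-\mu))\in\mathbb R^{1+nq}$. The identity becomes
$$f(x)=F(\mu)+Y(x)^{\mathsf T}B\,Y(x).\tag{12}$$

*Step 2. The set $S$ contains a good sample from $\mu$.*

Let $K=\exp((1-\eta/2)L)$ and $A=\{x:\mu(x)\le K\,u(x)\}$. By (4), (8) and Chebyshev's inequality, $\mu(A)=1-o(1)$.

Keep each sampled solution $x$ independently with probability $\mathbf 1_A(x)\,\mu(x)/(K\,u(x))$. Conditionally on which indices are kept, the kept solutions are independent with law $\mu(\cdot\mid A)$. Their expected number is $\mu(A)\,n\exp(\eta L/2)$.

Put $m=\lfloor\frac12n\exp(\eta L/2)\rfloor$, so that $m/n\to\infty$. Except with probability $\exp(-\Omega(m))$, at least $m$ solutions are kept. Call the first ones $x^1,\dots,x^m$.

By Hoeffding's inequality, the projections of $Y$ on unit vectors have subgaussian norm $O(1)$ under $\mu$, and hence under $\mu(\cdot\mid A)$. By Cauchy–Schwarz, the second-moment matrices of $Y$ under these two laws differ by $O(\sqrt{1-\mu(A)})=o(1)$ in operator norm. Applying (9) with $b=\sqrt{mn}$ gives
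$$\Big\|\frac1m\sum_iY(x^i)Y(x^i)^{\mathsf T}-\mathbb E_\mu YY^{\mathsf T}\Big\|_{\rm op}=o(1),$$
except with probability $o(q^{-n})$.

This event does not involve $f$. When it holds, (11) and (12) show that the average of $f(x^1),\dots,f(x^m)$ is at least $(1-o(1))F(\mu)$, for every nonnegative $f\in\mathcal F_2$. This proves (10).

*Step 3. Conclusion.*

Let $z$ maximize $f$. Put $P(\theta)=F(\mu_{z,\theta})$ and $X=(1-1/q)/\varepsilon$. Lagrange interpolation gives
$$f(z)=\frac{X^2+X}2\,P\big(\tfrac1q+\varepsilon\big)+\frac{X^2-X}2\,P\big(\tfrac1q-\varepsilon\big)-(X^2-1)\,P\big(\tfrac1q\big).$$
By (10) and $P(1/q)\ge0$, we get $f(z)\le(1+o(1))X^2\max_Sf$. As $X^{-2}=(1-\eta)G(L)$, the case $k=2$ follows.

Finally, let $(k,q)=(3,2)$, and let $\bar x$ be the complement of $x$. If $f\in\mathcal F_3$ is nonnegative, then $(f(x)+f(\bar x))/2$ is a nonnegative member of $\mathcal F_2$. Its maximum is at least $\frac12\max f$. Take an optimal set of $\lfloor N/2\rfloor$ solutions for arity 2 and add their complements. The resulting set retains at least half of that guarantee at arity 3, as required. ∎

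### 2.6 Derived bounds for all arities

For $0<R<\ln q$, let $[\alpha_R,\beta_R]=\{\theta\in[0,1]:H(\theta)\le R\}$.

**Corollary 2.7.** *The following hold for all fixed $k,q\ge2$.*

1. *If $N/n^k\to\infty$ and $\ln N=o(n)$, then*
$$(1-o(1))\,G(\ln(N/n^k))\le\Lambda(N)\le(1+o(1))\,G(\ln(N/n)).$$
*In this range, $\Lambda(N)=\Theta((\ln N/n)^s)$ when $N\ge n^{k+\eta}$ for a fixed $\eta>0$, and $\Lambda(N)\sim G(\ln N)$ when $\ln N/\ln n\to\infty$.*
2. *If $(\ln N)/n\to R\in(0,\ln q)$, then $\Lambda(N)\to\psi_k(\alpha_R,\beta_R)$.*

*Proof.* The upper bound in the first claim is Theorem 2.3. For the lower bound, let $L=\ln(N/n^k)$ and fix $\zeta\in(0,1)$. Apply Proposition 2.4 to the interval with endpoints $1/q\pm\varepsilon((1-\zeta)L)$. By (4), the resulting set has at most $N$ elements for large $n$, and its guarantee is at least $(1-o(1))(1-\zeta)^sG(L)$.

For the second claim, let $R<R'<\ln q$. For a fixed $x$ and a uniform $z$, Chernoff's bound gives
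$$\Pr\big[a(x,z)\notin[\alpha_{R'},\beta_{R'}]\big]\le2\exp(-R'n).$$
A union bound and Lemma 2.1 yield $\Lambda(N)\le\psi_k(\alpha_{R'},\beta_{R'})$ for large $n$.

Conversely, fix $[\alpha,\beta]\subset(\alpha_R,\beta_R)$. Then $\max_{[\alpha,\beta]}H<R$, so Proposition 2.4 yields $\Lambda(N)\ge\psi_k(\alpha,\beta)$ for large $n$. We conclude by continuity. ∎

### 2.7 Concluding remarks

The order $(\ln N/n)^s$ also limits local optima, for any instance-independent neighborhood of size $N$.

**Proposition 2.8.** *If $x^0\in S$ and $|S|\le N$, there is an instance on which $x^0$ is a best solution of $S$ and has differential ratio at most $(8\ln(4N)/n)^s$.*

*Proof.* We may assume that the stated bound is less than 1. Let
$$m(x)=\sum_j\mathbf 1[x_j\ne x^0_j],\qquad y(x)=\sum_j\sigma_j\mathbf 1[x_j\ne x_j^0].$$
By Hoeffding's inequality and a union bound, there are signs $\sigma_j$ such that $y^2\le2m\ln(4N)$ on $S$. Take
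$$f=\big(y^2+2(n-m)\ln(4N)\big)^s.$$
This function is nonnegative, and on $S$ it is at most $f(x^0)=(2n\ln(4N))^s$. One of the two signs occurs at least $n/2$ times, so $\max f\ge(n/2)^{2s}$. ∎

## 3 Solutions over smaller alphabets

### 3.1 Previous related works and preliminary remarks

A *$p$-restriction* is a set $S_1\times\dots\times S_n$ with $S_j\subseteq\Sigma_q$ and $|S_j|=p$. Optimizing over it is an instance of $\mathsf{k\,CSP\text{-}p}$. A reduction has *expansion factor* $\chi$ if it turns any differential ratio $\varrho$ for the target problem into the ratio $\chi\varrho$ for the original one.

Charikar, Makarychev and Makarychev [21] use random $p$-restrictions for the standard approximation ratio. For the differential ratio, Culus and Toulouse [1] use restrictions with $S_1=\dots=S_n$, which requires $p\ge k$. In [2], they prove that $\gamma(q,p,k)=\delta(q,p,k)$, express this number by a linear program, and compute it when $k\in\{1,2,p\}$.

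### 3.2 Pairs of arrays give exact guarantees

Given a set $S$ and a solution $z$, consider pairs $(\mu,\nu)$ of distributions on $\Sigma_q^n$. We require that $\mu$ be supported on $S$, and that $\mu$ and $\nu$ have the same marginal on every $k$ coordinates. Let $\rho(S,z)$ be the largest possible value of $\nu(z)$.

This linear program has a rational optimum, which can be written as a pair of arrays. The parameters of [1] are two special cases:

- $\gamma(q,p,k)$ is obtained for $n=q$, $z=(0,1,\dots,q-1)$, and $S$ the set of words with at most $p$ distinct symbols;
- $\delta(n,d,k)$ is obtained for $q=2$, $z=\mathbf 1$, and $S=B^d(\mathbf 0)$.

**Proposition 3.1.** *For $k\le p\le q\le n$, the set of solutions with at most $p$ distinct symbols has guarantee exactly $\gamma(q,p,k)$. For $k\le d\le n$, every ball of radius $d$ has guarantee exactly $\delta(n,d,k)$.*

*Proof.* Both lower bounds are proved in [1]. The condition on marginals says that $\nu-\mu$ is orthogonal to $\mathcal F_k$. Linear programming duality therefore provides $f\in\mathcal F_k$ with
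$$f\ge0,\qquad f(z)\ge1,\qquad \max_Sf\le\rho(S,z).$$
In the first case, apply this function to the first $q$ variables. For a ball centered at $x^0$, apply it to the Boolean vector $(\mathbf 1[x_j\ne x_j^0])_j$. Both upper bounds follow from (1). ∎

### 3.3 The best reduction by restrictions

**Theorem 3.2.** *Fix $2\le p<q$, and let*
$$\chi=\frac{2}{1+T_k(2q/p-1)}.$$

1. *One can list in polynomial time a family of $p$-restrictions whose union has guarantee at least $\chi$. Consequently, $\mathsf{k\,CSP\text{-}q}$ reduces to $\mathsf{k\,CSP\text{-}p}$ with expansion factor $\chi$.*
2. *Every union of $\exp(o(n))$ $p$-restrictions has guarantee at most $\chi+o(1)$.*

*Proof.* By (2), $\chi=\psi_k(0,p/q)$.

Take an orthogonal array of strength $k$ with $n$ columns, whose symbols are the $p$-subsets of $\Sigma_q$. For any fixed strength and number of symbols, such an array can be constructed in polynomial time [22]. A uniform row gives $k$-wise independent uniform subsets $S_1,\dots,S_n$.

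Let $f\ge0$ have maximizer $z$, and let $\theta\in[0,p/q]$. Given the row, choose the coordinates $X_j\in S_j$ independently, as follows. If $z_j\in S_j$, set $X_j=z_j$ with probability $\theta q/p$. In all remaining cases, choose $X_j$ uniformly in $S_j\setminus\{z_j\}$, which is nonempty because $p\ge2$.

The variables $X_j$ are $k$-wise independent and have the marginals of $\mu_{z,\theta}$. Thus $\mathbb Ef(X)=F(\mu_{z,\theta})$. By Lemma 2.1, some restriction contains a solution of value at least $\chi f(z)$.

For the reduction, solve every restriction within differential ratio $\varrho$ and return the best solution found. In the analysis, normalize $\min f=0$. The worst value in each restriction is then nonnegative, so the returned value is at least $\varrho\chi\max f$.

For the second claim, choose $z$ uniformly. By Hoeffding's inequality and a union bound, with positive probability every restriction in the family has $z_j\in S_j$ for at most $(p/q+o(1))n$ indices $j$. Lemma 2.1 and the continuity of $\psi_k$ give the result. ∎

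### 3.4 Concluding remarks

For $k=p=2$, we have $\chi=1/(q-1)^2$, which is the factor obtained in [1]. That reduction is therefore asymptotically optimal among subexponential instance-independent families of restrictions. In other cases, letting $S_j$ depend on $j$ helps even when $p\ge k$. For example, $(q,p,k)=(4,3,3)$ gives $\chi=27/196$, whereas $\gamma(4,3,3)=1/8$.

## 4 Hamming balls and their shifts

### 4.1 Previous related works and preliminary remarks

For constant $d\ge k$, Culus and Toulouse [1] show that $B^d$ has guarantee $\Theta(n^{-k})$. For $\tilde B^d$, their examples give only the upper bound $O(n^{-2})$.

Translating the variables, we may center all balls at $\mathbf 0$. Throughout this section, $k\le d\le n$.

We use the following averaging. Start from a solution $x$, choose a uniform set of $j$ coordinates, and resample them from a product distribution $\pi$. Let $P_{x,\pi}(j)$ be the expected value of $f$ at the result.

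Then $P_{x,\pi}$ is a polynomial in $j$ of degree at most $k$. Indeed, consider a constraint on $r\le k$ variables. The chosen set meets these variables in a prescribed subset of size $i$ with probability $(j)_i(n-j)_{r-i}/(n)_r$, where $(j)_i$ is the falling factorial.

### 4.2 A single ball

The interpolation argument of Linial and Nisan [12] gives an estimate of $\delta$ that is asymptotically exact as $d\to\infty$. By [2], it also estimates $\gamma$.

**Proposition 4.1.** *If $d>k^2$, then*
$$\Big(1-\frac{k^2}d\Big)\frac2{1+T_k(2n/d-1)}\le\delta(n,d,k)\le\frac2{1+T_k(2n/d-1)}.$$

*Proof.* By Proposition 3.1, we must estimate $\lambda(B^d(\mathbf 0))$. The upper bound follows from (2) and Lemma 2.1 with $z=\mathbf 1$.

Let $f\ge0$ be nonzero, with maximizer $z$ and with maximum $M$ on the ball. The polynomial $P=P_{\mathbf 0,z}$ takes values in $[0,M]$ at $0,\dots,d$, and $P(n)=f(z)$. In particular, $M>0$.

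Let $U$ be the maximum of $|2P/M-1|$ on the real interval $[0,d]$. The derivative bound of Section 1.4 gives $U\le1+k^2U/d$. Hence
$$\frac{2f(z)}M-1\le\frac{T_k(2n/d-1)}{1-k^2/d},$$
which implies the lower bound. ∎

### 4.3 The union of the shifted balls

**Lemma 4.2.** *Suppose that $0\le f\le M$ on $B^d(x)$, and let $\varepsilon=d/n$. Then $|F((1-\varepsilon)x+\varepsilon\pi)|=O(M)$ for every product distribution $\pi$.*

*Proof.* Interpolating at the $k+1$ points $0,\lfloor d/k\rfloor,\dots,k\lfloor d/k\rfloor$ gives, for $j\ge0$,
$$|P_{x,\pi}(j)|=O\big(M(1+j/d)^k\big).$$
We have $F((1-\varepsilon)x+\varepsilon\pi)=\mathbb E\,P_{x,\pi}(J)$, where $J$ is binomial with parameters $n$ and $\varepsilon$. Since $d\ge k$,
$$\mathbb E(1+J/d)^k\le\mathbb E\exp(kJ/d)\le\exp\big(d(\exp(k/d)-1)\big)\le\exp(2k).\qquad∎$$

**Theorem 4.3.** *Uniformly for $k\le d\le n$, we have $\lambda(\tilde B^d(\mathbf 0))=\Theta((d/n)^{2s})$.*

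*Proof. Upper bound.* Set $\sigma_j=1$ on $\lfloor n/2\rfloor$ coordinates and $\sigma_j=-1$ on $\lfloor n/2\rfloor$ others. If a coordinate remains, set $\sigma_j=0$ there. Define
$$y(x)=\sum_j\sigma_j\mathbf 1[x_j\ne0].\tag{13}$$
This function vanishes at every $\mathbf c$, so $|y|\le d$ on $\tilde B^d(\mathbf 0)$. Its maximum is $\lfloor n/2\rfloor$. The instance $y^{2s}$ gives the upper bound.

*Lower bound.* Let $f\ge0$ have maximizer $z$ and maximum $M$ on $\tilde B^d(\mathbf 0)$. Put $\varepsilon=d/n$.

Fix a $q$-dimensional simplex with vertices $v_0,\dots,v_{q-1},v_*$. Map its affine hull to arrays by sending $v_c$ to $\mathbf c$ and $v_*$ to $z$. Composing with $F$ gives a polynomial $g$ in $q$ variables, of degree at most $k$.

By Lemma 4.2, $|g|=O(M)$ on the copy of the simplex scaled by $\varepsilon$ about any $v_c$. Equivalence of norms then shows that every partial derivative of order $r$ satisfies
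$$|\partial^rg(v_c)|=O(M\varepsilon^{-r}),\qquad c\in\Sigma_q.\tag{14}$$
Taylor's formula at $v_0$ gives $f(z)=O(M\varepsilon^{-k})$. This settles the case of even $k$.

Now let $k$ be odd, and let $\mathcal C$ be the facet spanned by $v_0,\dots,v_{q-1}$. The derivatives of order $k-1$ are affine functions. By (14), they are therefore $O(M\varepsilon^{1-k})$ on all of $\mathcal C$.

Integrate along segments of $\mathcal C$ that start at $v_0$. Using (14) and downward induction on the order, we find that every derivative of order at most $k-1$ is $O(M\varepsilon^{1-k})$ on $\mathcal C$.

The barycenter of $\mathcal C$ is mapped to $u$. Taylor's formula at that point shows that, for some real $b$ and all $|t|\le1$,
$$F\big((1-t)u+tz\big)=b\,t^k+O(M\varepsilon^{1-k}).$$
At $t=-1/(q-1)$, the argument of $F$ is the product distribution $\mu_{z,0}$, so the left side is nonnegative. Since $k$ is odd, this forces $b\le O(M\varepsilon^{1-k})$. Taking $t=1$ gives
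$$f(z)=O(M\varepsilon^{1-k})=O(M\varepsilon^{-2s}).\qquad∎$$

### 4.4 Local optima

A *local optimum* for $\tilde B^d$ is a solution $x$ that is best in $\tilde B^d(x)$. For $\mathsf{2\,CSP\text{-}2}$, it is shown in [1] that local optima for $\tilde B^1$ have ratio $\Omega(1/n)$. We show that local optimality improves the order in Theorem 4.3 for every alphabet at arity 2, and at no higher arity.

**Theorem 4.4.** *Uniformly for $k\le d\le n$, the worst differential ratio of a local optimum for $\tilde B^d$ is $\Theta(d/n)$ if $k=2$, and $\Theta((d/n)^{2s})$ if $k\ge3$.*

*Proof. Upper bounds.* We may assume that $d\le n/4$. Take $y$ from (13), and let $m(x)$ count the nonzero coordinates of $x$. Consider
$$f=\begin{cases}y^2+d(n-m)&\text{if }k=2,\\ m\,y^{2s}+(n-m)\,d^{2s}&\text{if }k\text{ is odd},\\ y^k-d^{k-2}y^2+d^k&\text{if }k\ge4\text{ is even}.\end{cases}$$
Each function is a nonnegative member of $\mathcal F_k$. On $\tilde B^d(\mathbf 0)$, we have $|y|\le\min(d,m)$, and hence $f\le f(\mathbf 0)$. So $\mathbf 0$ is a local optimum. Its value is $dn$, $nd^{2s}$ and $d^k$ in the three cases. A solution with $y=m=\lfloor n/2\rfloor$ has value $\Omega(n^k)$ in each case, which gives the upper bounds.

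*Lower bounds.* For $k\ge3$, use Theorem 4.3. Let $k=2$, let $\min f=0$, and suppose that $\mathbf 0$ is a local optimum with value $M$.

Given a solution $x$, consider the solution that equals $x$ on a set $J$ of coordinates and is zero elsewhere. Its value has the form
$$M-\sum_{j\in J}w_{j,x_j}+\sum_{\{i,j\}\subseteq J}b_{ij}(x).$$
Here $w_{j,0}=0$, and $w_{j,c}\ge0$ by local optimality. Put $W(x)=\sum_jw_{j,x_j}$ and $V(x)=\sum_{i<j}b_{ij}(x)$.

First take $x=\mathbf c$. The inequality $f(\mathbf c)\le M$ gives $V(\mathbf c)\le W(\mathbf c)$. Averaging over all sets $J$ gives $M-W(\mathbf c)/2+V(\mathbf c)/4\ge0$. Hence $W(\mathbf c)\le4M$, and every $x$ satisfies
$$W(x)\le\sum_{c\ne0}W(\mathbf c)\le4(q-1)M.$$
Next, averaging over the sets $J$ of size $d$ gives $V(x)\le\frac{n-1}{d-1}W(x)$. Therefore
$$f(x)=M-W(x)+V(x)\le M\Big(1+4(q-1)\frac{n-d}{d-1}\Big)=O(Mn/d).\qquad∎$$

### 4.5 Concluding remarks

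The gain at odd arities does not extend to the instance diameter, which is also studied in [1]. On the instance $y^k$, the values on $\tilde B^d(\mathbf 0)$ span only a fraction $O((d/n)^k)$ of $\max f-\min f$. For constant $d$, the diameter bound $\Omega(n^{-k})$ of [1] is thus tight for every $k$.

## 5 Conclusions and future research directions

***The reach of fixed sets.*** No instance-independent set of polynomial size guarantees more than $O((\ln n/n)^{\lfloor k/2\rfloor})$, and sets of size $n^{k+\eta}$ reach this order over every fixed alphabet. The Boolean guarantee that [1] derives from orthogonal arrays can therefore be improved by a factor of order $(\ln n)^{\lfloor k/2\rfloor}$ using such sets, and by no more. These limits are unconditional. They do not apply to algorithms, such as semidefinite rounding, that build their candidate solutions from the instance.

***Small sets.*** Except when $k=2$ or $(k,q)=(3,2)$, we have not determined the order of $\Lambda(N)$ for $N$ between $n^s$ and $n^{k+o(1)}$, nor its leading constant for polynomial $N$. Rao's obstruction suggests asking whether $\ln(N/n^s)$ is the correct logarithm in general.

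***Explicit designs.*** The sets of Section 2 come from probabilistic arguments. An explicit family attaining Theorem 2.6 would be of interest, even for Boolean 2-CSPs.
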